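# Attenuation Effect of Rounded Times on the Adaptive Elastic Net Method for Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Adaptive Elastic Net method for the Cox model when times are rounded to a grid. For one covariate, we prove that Breslow's and Efron's rules for ties always shrink the limiting coefficient, and that a coarser grid shrinks it more. We characterize the failure time models with this monotonicity, and show that Efron's rule is the least biased rule of its type that never overshoots. For several covariates, no tuning restores the oracle property, and any nonempty set of variables can be selected. Selection remains correct for Gaussian covariates and for independent covariates.

## 1. Introduction

Penalized partial likelihood is a standard tool for finding risk factors in the Cox model [5]. The Elastic Net of Zou and Hastie [17] keeps correlated predictors together, and the Adaptive Lasso of Zou [16] has the oracle property. Zou and Zhang [18] combined the two penalties, and Li, Wei and Dai [9] carried the combination over to the Cox model.

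The theory in [9] concerns exact times. However, the data analysed there are 380 durations recorded in whole years, so they are heavily tied. The likelihood displayed in [9], summed over the failures, is then Breslow's approximation [4]. The usual alternative is Efron's [6]. Hence we ask: *does rounding always act in the same direction as the penalty, and which variables does the Adaptive Elastic Net select from rounded data?*

It is widely believed that these approximations have an attenuation effect, that is, *they pull the coefficient towards zero, and more so when ties are heavier*. Hertz-Picciotto and Rockhill [7] studied this by two-sample simulations. Tan [15] showed that Breslow's estimator is consistent in a model for ratios of discrete hazards, and used this to explain its conservative bias. Akhmedov [1] derived an exact equation for the Breslow limit in a parametric benchmark, and left Efron's rule aside. McKeague and Zhang [12] found the asymptotic bias for occurrence and exposure data with shrinking cells. Other work changes the likelihood [13], or treats ties as atoms of the failure law [3]. Attenuation caused by an omitted covariate was studied in [14].

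The sign of Breslow's bias follows from Chebyshev's covariance inequality. That argument does not apply to Efron's rule, which cancels the first-order error and leaves a remainder that need not be monotone in the covariate. We know of no earlier general result on its sign. For a scalar covariate with coefficient $\beta_0>0$, we prove that the two limits satisfy
$$0<\beta^B<\beta^E<\beta_0,$$
and that both increase strictly whenever a point is added to the grid. The covariate law, the baseline hazard, the censoring law and the grid are arbitrary, subject to conditions (a)–(c) below. In particular, cells need not be small.

Section 2 defines the method for rounded times. Section 3 establishes the attenuation effect, its converse and the optimality of Efron's rule. Section 4 treats the oracle property, Section 5 gives examples, and Section 6 concludes.

## 2. Adaptive Elastic Net method with rounded times

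Let $T$ be a failure time, $C$ a censoring time and $X\in\mathbb R^p$ a covariate. Put $Z=\min\{T,C\}$, $\delta=I(T\le C)$ and $S_t(x)=\mathbb P(T>t\mid X=x)$. We use three conditions.

- **(a)** $\mathbb E e^{b^TX}<\infty$ for all $b$, and the covariance matrix of $X$ is nonsingular.
- **(b)** $C$ takes values in $(0,1]$, is independent of $(T,X)$, and $\mathbb P(C=1)>0$.
- **(c)** The hazard of $T$ given $X$ is $h_0(t)e^{\beta_0^TX}$, where $\beta_0\ne0$ and $h_0$ is positive and integrable on $[0,1]$. We write $H_0(t)=\int_0^th_0$.

A grid $\mathcal T=\{0=t_0<\dots<t_K=1\}$ has cells $J_k=(t_{k-1},t_k]$. For $n$ independent individuals we observe $X_i$, $\delta_i$ and the cell containing $Z_i$. Let $R_k=\{i:Z_i>t_{k-1}\}$ and $D_k=\{i:Z_i\in J_k,\ \delta_i=1\}$. The partial log-likelihood is
$$l_n(\beta)=\sum_{k}\Big\{\sum_{i\in D_k}\beta^TX_i-\sum_{j=0}^{|D_k|-1}\log\Big[\sum_{i\in R_k}e^{\beta^TX_i}-\frac{\theta j}{|D_k|}\sum_{i\in D_k}e^{\beta^TX_i}\Big]\Big\}.$$
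Here $\theta=0$ gives Breslow's rule and $\theta=1$ gives Efron's. Superscripts $B$ and $E$ distinguish them, and statements without a superscript apply to both.

**Definition 2.1.** As in [9], set
$$\hat\beta_{(EN)}=\arg\min\Big\{-\tfrac1n l_n(\beta)+\lambda_1\sum_j|\beta_j|+\lambda_2\sum_j\beta_j^2\Big\},$$
$$\hat\beta_{(AEN)}=\arg\min\Big\{-\tfrac1n l_n(\beta)+\lambda_1^*\sum_j\hat\omega_j|\beta_j|+\lambda_2\sum_j\beta_j^2\Big\},$$
where $\hat\omega_j=|\hat\beta_{(EN)j}|^{-\gamma}$ and $\gamma>0$. An infinite weight forces $\beta_j=0$.

To describe the limit as $n\to\infty$, put
$$y_k(x)=\mathbb P(Z>t_{k-1}\mid X=x),\qquad \pi_k(x)=\mathbb P(Z\in J_k,\delta=1\mid X=x),\qquad d_k=\mathbb E\pi_k(X).$$
Then $0<\pi_k<y_k$. For a bounded positive function $\nu$, let
$$m_\beta(\nu)=\frac{\mathbb E[X\nu(X)e^{\beta^TX}]}{\mathbb E[\nu(X)e^{\beta^TX}]}.$$
The limiting log-likelihood and its gradient are
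$$l(\beta)=\mathbb E[\delta\beta^TX]-\sum_kd_k\int_0^1\log\mathbb E[(y_k-\theta s\pi_k)e^{\beta^TX}]\,ds,$$
$$u_{\mathcal T}(\beta)=\mathbb E[\delta X]-\sum_kd_k\int_0^1m_\beta(y_k-\theta s\pi_k)\,ds.\tag{2.1}$$

Indeed, up to Riemann sum errors of order $1/n$, the function $n^{-1}\{l_n(\beta)-l_n(0)\}$ and its first two derivatives are smooth functions of finitely many sample means. They therefore converge in probability, locally uniformly, to $l(\beta)-l(0)$ and its derivatives. Also, for each $\beta$,
$$n^{-1}\nabla l_n(\beta)=u_{\mathcal T}(\beta)+O_p(n^{-1/2}).\tag{2.2}$$

The matrix $-\nabla^2l$ is a positive combination of covariance matrices of $X$ under laws equivalent to its own, so it is positive definite. For $v\neq0$,
$$\lim_{c\to\infty}l(cv)/c=\mathbb E[\delta\,(v^TX-\operatorname{ess\,sup}v^TX)]<0.$$
Hence $l$ has a unique maximizer on every linear subspace. We denote its maximizer on $\mathbb R^p$ by $\beta_{\mathcal T}$.

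With exact times, the limiting score is
$$u_\infty(\beta)=\mathbb E[\delta X]-\int_0^1m_\beta(S_t)\,dF(t),\qquad F(t)=\mathbb P(Z\le t,\delta=1).$$
Under (c), $m_{\beta_0}(S_t)=\mathbb E[X\mid Z=t,\delta=1]$, so $u_\infty(\beta_0)=0$.

## 3. Attenuation effect

In this section $p=1$. The first theorem does not need the Cox model. Suppose only that, for $x$ in a set $\mathcal X\subset\mathbb R$, the law of $T$ given $X=x$ has a positive density $f(t|x)$ on $[0,1]$ and $S_1(x)>0$. Consider two properties.

- **(HR)** For $0\le t<t'\le1$, the ratio $S_t(x)/S_{t'}(x)$ is nondecreasing in $x$.
- **(LR)** For $x<x'$, the ratio $f(t|x')/f(t|x)$ is almost everywhere equal to a nonincreasing function of $t\in[0,1]$.

The first is the hazard rate order. The two together are the likelihood ratio order for $\min\{T,1\}$.

**Theorem 3.1.** *Say that a rule is monotone if, for all laws of $X$ on $\mathcal X$ and of $C$ satisfying (a) and (b),*
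$$u_{\mathcal T}(\beta)\le u_{\mathcal T'}(\beta)\le u_\infty(\beta)\qquad\text{for all grids }\mathcal T\subset\mathcal T'\text{ and all }\beta\ge0.\tag{3.1}$$

1. *Breslow's rule is monotone if and only if (HR) holds.*
2. *Efron's rule is monotone if and only if (HR) and (LR) hold.*
3. *Under (c) with $\beta_0>0$, both rules are monotone, and (3.1) is strict when $\mathcal T\ne\mathcal T'$.*

The proof rests on a lemma that applies the classical single-crossing argument (see Karlin and Novikoff [8]) at two different levels.

**Lemma 3.1.** *Let $\nu,\tilde\nu$ be bounded positive functions with $\nu=\tilde\nu\,(\phi+\alpha\psi)$. Suppose that $\phi,\alpha,\psi$ are nondecreasing, $\alpha>0$, $\tilde\nu\phi$ is bounded and $\mathbb E[\tilde\nu\alpha\psi]=0$. Then $m_\beta(\nu)\ge m_\beta(\tilde\nu)$ for $\beta\ge0$, and for all real $\beta$ if $\psi=0$. The inequality is strict if $\phi$ or $\psi$ is strictly increasing.*

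*Proof:* Let $Q$ be the law of $X$ reweighted by $\tilde\nu(x)e^{\beta x}$, and put $\zeta=\alpha\psi$. Then
$$m_\beta(\nu)-m_\beta(\tilde\nu)=\frac{\operatorname{Cov}_Q(X,\phi)+\operatorname{Cov}_Q(X,\zeta)}{\mathbb E_Q[\nu/\tilde\nu]}.$$
The first covariance is nonnegative by Chebyshev's inequality, and positive if $\phi$ is strictly increasing.

For the second we use the following fact. If $\int g\,d\mu=0$ and $\{g>0\}$ is an upper set, then $\int vg\,d\mu\ge0$ for every nondecreasing $v$. This holds because $g^+\mu$ and $g^-\mu$ have equal mass and the former lies to the right of the latter. The inequality is strict if $v$ is strictly increasing and $g$ is not almost everywhere zero.

For every $c\ge0$, the set $\{\zeta>c\}$ is an upper set. Indeed, $\zeta(x)>c$ implies $\psi(x)>0$, so $\zeta$ is nondecreasing to the right of $x$.

Apply the fact to $g=\zeta$ and $v=e^{\beta x}$, under the law of $X$ reweighted by $\tilde\nu$. This gives $c:=\mathbb E_Q\zeta\ge0$. Apply it again to $g=\zeta-c$ and $v=x$, under $Q$. This gives $\operatorname{Cov}_Q(X,\zeta)\ge0$. If $\psi$ is strictly increasing, then $\zeta$ takes both signs with positive probability, so the last inequality is strict. $\square$

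*Proof of Theorem 3.1:* **Sufficiency.** By induction, it is enough for the first inequality to split one cell $(a,b]$ into $(a,t]$ and $(t,b]$. Label these cells 1 and 2, and put $d=d_1+d_2$ and $q=y_1-\pi_1-y_2$. By (b),
$$\frac{\pi_1}{y_1}=\mathbb E\Big[1-\frac{S_{C\wedge t}(x)}{S_a(x)}\,\Big|\,C>a\Big],\qquad
\frac q{y_2}=\frac{1}{\mathbb P(C>t)}\,\mathbb E\Big[I(a<C\le t)\frac{S_C(x)}{S_t(x)}\Big],\tag{3.2}$$
and $\pi_2/y_2$ has the same form as $\pi_1/y_1$. Under (HR), these three ratios are nondecreasing in $x$.

Moreover, $\pi_i(x)$ is the integral of $f(v|x)\mathbb P(C\ge v)$ over cell $i$. Thus $\pi_i(x')/\pi_i(x)$ is a weighted average of $f(\cdot|x')/f(\cdot|x)$ over that cell. Under (LR), it follows that $\pi_1/\pi_2$ is nondecreasing.

For Breslow's rule,
$$u^B_{\mathcal T'}(\beta)-u^B_{\mathcal T}(\beta)=d_2\{m_\beta(S_a)-m_\beta(S_t)\}.\tag{3.3}$$
This is nonnegative by Lemma 3.1 with $\phi=S_a/S_t$ and $\psi=0$.

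For Efron's rule, we compare the two grids at equal values $z$ of the accumulated failure probability. By (2.1),
$$u^E_{\mathcal T'}(\beta)-u^E_{\mathcal T}(\beta)=\int_0^d\{m_\beta(\nu_z)-m_\beta(\tilde\nu_z)\}\,dz,\tag{3.4}$$
where
$$\nu_z=y_1-\frac zd(\pi_1+\pi_2),\qquad
\tilde\nu_z=\begin{cases}y_1-\dfrac z{d_1}\pi_1,&0<z<d_1,\\[2mm] y_2-\dfrac{z-d_1}{d_2}\pi_2,&d_1<z<d.\end{cases}$$
Put $\Delta=d_2\pi_1-d_1\pi_2$, so that $\mathbb E\Delta=0$. Subtraction gives
$$\nu_z-\tilde\nu_z=\begin{cases}\dfrac{z}{dd_1}\Delta,&z<d_1,\\[2mm] q+\dfrac{d-z}{dd_2}\Delta,&z>d_1.\end{cases}\tag{3.5}$$
Hence $\nu_z=\tilde\nu_z(\phi+\alpha\psi)$ with
$$\phi=1,\qquad\alpha=\frac z{dd_1}\frac{\pi_1}{\tilde\nu_z},\qquad\psi=d_2-d_1\frac{\pi_2}{\pi_1}\qquad(z<d_1),$$
$$\phi=1+\frac q{\tilde\nu_z},\qquad\alpha=\frac{d-z}{dd_2}\frac{\pi_2}{\tilde\nu_z},\qquad\psi=d_2\frac{\pi_1}{\pi_2}-d_1\qquad(z>d_1).$$
In each case $\tilde\nu_z=y_i(1-s\pi_i/y_i)$ for some $s\in(0,1)$. The monotonicity of $\pi_i/y_i$, $q/y_2$ and $\pi_1/\pi_2$ therefore shows that $\phi,\alpha,\psi$ are nondecreasing. Also, $\tilde\nu_z\alpha\psi$ is a multiple of $\Delta$, so it has mean zero. By Lemma 3.1, the integrand in (3.4) is nonnegative.

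For the second inequality in (3.1), refine the grid so that its mesh tends to zero. The function $(y_k-\theta s\pi_k)/\mathbb P(C>t_{k-1})$ lies between $S_{t_k}$ and $S_{t_{k-1}}$. Furthermore,
$$\max_k\mathbb E[(1+|X|)e^{\beta X}I(T\in J_k)]\to0,\qquad\mathbb E[S_1(X)e^{\beta X}]>0.$$
Thus $m_\beta(y_k-\theta s\pi_k)-m_\beta(S_t)\to0$ uniformly in $k$, $s$ and $t\in J_k$. The scores therefore increase to $u_\infty(\beta)$.

**Necessity.** Let $X$ take two values $x<x'$, and fix $0\le a<t<b\le1$. Then $m_\beta(\nu)$ is a strictly increasing function of $\nu(x')/\nu(x)$. So nonnegativity of (3.3) is exactly (HR) at $a$ and $t$. The case $t=1$ follows by continuity.

For Efron's rule, first take $C=1$, so that $q=0$. The function $\Delta$ either vanishes or has opposite signs at $x$ and $x'$. By (3.5), the integrand in (3.4) has the sign of $\Delta(x')$ for every $z$. Monotonicity thus forces $\Delta(x')\ge0\ge\Delta(x)$, which gives
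$$\pi_1(x')/\pi_1(x)\ge\pi_2(x')/\pi_2(x).$$
As $a<t<b$ are arbitrary, $1-S_t(x')$ is a concave function of $1-S_t(x)$. This is (LR).

Next let $C=1$ with probability $\epsilon$, and $C=a+\epsilon'$ otherwise. Divide (3.4) by $d_2$, let $\epsilon'\downarrow0$, and then let $\epsilon\downarrow0$. The limit is
$$m_\beta(S_a)-\int_0^1m_\beta\big((1-s)S_t+sS_b\big)\,ds.$$
Letting $b\downarrow t$ gives $m_\beta(S_a)\ge m_\beta(S_t)$, which is (HR).

**The Cox model.** Here
$$\frac{S_t(x)}{S_{t'}(x)}=e^{(H_0(t')-H_0(t))e^{\beta_0x}},\qquad\frac{f(t|x')}{f(t|x)}=e^{\beta_0(x'-x)}e^{-H_0(t)(e^{\beta_0x'}-e^{\beta_0x})}.$$
Both properties hold strictly, so $S_a/S_t$ and $\pi_1/\pi_2$ are strictly increasing. By Lemma 3.1, each split increases the score strictly. $\square$

**Corollary 3.1.** *Under (a)–(c) with $p=1$ and $\beta_0>0$, every grid satisfies*
$$0<\beta^B_{\mathcal T}<\beta^E_{\mathcal T}<\beta_0.$$
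*Both limits increase strictly when a point is added to the grid.*

*Proof:* By (3.2), $\pi_k/y_k$ is strictly increasing. Lemma 3.1 with $\phi=y_k/(y_k-s\pi_k)$ and $\psi=0$ gives $u^B_{\mathcal T}<u^E_{\mathcal T}$. By Theorem 3.1,
$$u^B_{\mathcal T}(0)\ge u^B_{\{0,1\}}(0)=\operatorname{Cov}(\delta,X)>0,\qquad u^E_{\mathcal T}(\beta_0)<u_\infty(\beta_0)=0.$$
The scores are strictly decreasing in $\beta$, so their roots are ordered as claimed. The last assertion follows in the same way from the strict form of (3.1). $\square$

Since Efron's rule always falls short, one may try a stronger correction. Put $\rho_k(\beta)=\mathbb E[\pi_ke^{\beta X}]/\mathbb E[y_ke^{\beta X}]$. For a continuous function $\Psi$ on $(0,1)^2$, define
$$u^\Psi(\beta)=u^B_{\mathcal T}(\beta)+\sum_kd_k\,\Psi\big(\rho_k(\beta),\rho_k(0)\big)\{m_\beta(\pi_k)-m_\beta(y_k)\}.\tag{3.6}$$
With $\Psi=\rho\,\partial\Phi/\partial\rho$, this is the limiting score after adding any smooth correction
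$$\sum_k|D_k|\,\Phi\Big(\frac{\sum_{i\in D_k}e^{\beta X_i}}{\sum_{i\in R_k}e^{\beta X_i}},\frac{|D_k|}{|R_k|}\Big)$$
to Breslow's log-likelihood. Since
$$m_\beta(y_k-s\pi_k)=m_\beta(y_k)-\frac{s\rho_k}{1-s\rho_k}\{m_\beta(\pi_k)-m_\beta(y_k)\},$$
Efron's rule corresponds to
$$\Psi_E(\rho)=-\frac{\log(1-\rho)}{\rho}-1.$$
Call $\Psi$ *conservative* if $u^\Psi$ has no root above $\beta_0$, for every grid and every model satisfying (a)–(c) with $\beta_0>0$.

**Theorem 3.2.** *A rule $\Psi$ is conservative if and only if $\Psi(\rho,\rho')\le\Psi_E(\rho)$ for all $0<\rho'\le\rho<1$. In that case every root of $u^\Psi$ is at most $\beta^E_{\mathcal T}$. Thus Efron's rule has the smallest bias among conservative rules, simultaneously for all models and grids.*

*Proof:* By Lemma 3.1, $m_\beta(\pi_k)>m_\beta(y_k)$. The difference is the derivative of $\log\rho_k$, so $\rho_k(\beta)\ge\rho_k(0)$ for $\beta\ge0$. The stated condition therefore gives $u^\Psi\le u^E_{\mathcal T}<0$ on $(\beta^E_{\mathcal T},\infty)$. Together with Corollary 3.1, this proves sufficiency and the bound on the roots.

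Suppose the condition fails. By continuity, it fails at some $\rho'<\rho$. Take one cell, $C=1$, and $X\in\{0,1\}$ with $\mathbb P(X=1)=\rho'/\rho$. Put
$$\kappa=\frac{\mathbb P(X=0)}{\mathbb P(X=1)},\qquad a=-\log(1-\rho),\qquad\epsilon=e^{-\beta_0},\qquad H_0(1)=a\epsilon.$$
Then $y_1=1$, $\pi_1(1)=\rho$ and $\pi_1(0)=a\epsilon+O(\epsilon^2)$. As $\epsilon\to0$, we have $(\rho_1(\beta_0),\rho_1(0))\to(\rho,\rho')$. Up to errors $O(\epsilon^2)$,
$$m_0(\pi_1)=1-\kappa a\epsilon/\rho,\qquad m_{\beta_0}(y_1)=1-\kappa\epsilon,\qquad m_{\beta_0}(\pi_1)=1.$$
Since $\mathbb E[\delta X]=d_1m_0(\pi_1)$,
$$u^\Psi(\beta_0)=d_1\kappa\epsilon\{\Psi(\rho,\rho')-\Psi_E(\rho)+o(1)\},$$
which is positive for small $\epsilon$. As $\beta\to\infty$, $u^\Psi(\beta)\to d_1\{m_0(\pi_1)-1\}<0$. Hence there is a root above $\beta_0$. $\square$

## 4. Oracle property

We return to general $p$, fix the grid and assume (a)–(c). Put $\eta=\beta_0^TX$. The functions $y_k$ and $\pi_k$ depend on $X$ only through $\eta$.

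Let $u^\eta_{\mathcal T}$ be the score (2.1) for the scalar covariate $\eta$, whose true coefficient is 1. By Corollary 3.1, its root $c_{\mathcal T}$ lies in $(0,1)$. Directly from (2.1),
$$\beta_0^Tu_{\mathcal T}(c\beta_0)=u^\eta_{\mathcal T}(c),\qquad u_{\mathcal T}(c_{\mathcal T}\beta_0)=\mathbb E[Xr(\eta)],\tag{4.1}$$
where
$$r(\eta)=\sum_k\Big\{\pi_k-d_k\int_0^1\frac{(y_k-\theta s\pi_k)e^{c_{\mathcal T}\eta}}{\mathbb E[(y_k-\theta s\pi_k)e^{c_{\mathcal T}\eta}]}\,ds\Big\},\qquad\mathbb Er(\eta)=\mathbb E[\eta r(\eta)]=0.$$

The first result shows that rounding and penalization never cancel.

**Theorem 4.1.** *There is $\epsilon>0$ such that, with probability tending to one, $|\hat\beta_{(AEN)}-\beta_0|\ge\epsilon$ simultaneously for all $\lambda_1,\lambda_1^*,\lambda_2\ge0$ and $\gamma>0$. In particular, no data-dependent tuning has the oracle property.*

*Proof:* By (4.1), $\beta_0^Tu_{\mathcal T}(\beta_0)<0$. By locally uniform convergence, with probability tending to one, $\beta^T\nabla l_n(\beta)<0$ throughout a fixed ball around $\beta_0$.

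On the other hand, replacing $\beta$ by $c\beta$ with $0<c<1$ does not increase the penalty. So every minimizer satisfies $\hat\beta^T\nabla l_n(\hat\beta)\ge0$, and lies outside that ball. $\square$

To study selection, we use the usual rates of tuning:

- **(d)** $\lambda_1$, $\lambda_1^*$ and $\lambda_2$ are $O(n^{-1/2})$, and $n^{(\gamma+1)/2}\lambda_1^*\to\infty$.

The next lemma is the argument of Zou [16], applied at $\beta_{\mathcal T}$.

**Lemma 4.1.** *Under (d), $\hat\beta_{(AEN)}=\beta_{\mathcal T}+O_p(n^{-1/2})$ and $\mathbb P(\operatorname{sgn}\hat\beta_{(AEN)}=\operatorname{sgn}\beta_{\mathcal T})\to1$.*

*Proof:* Both objectives are convex. With probability tending to one, they are strongly convex near $\beta_{\mathcal T}$ with a fixed modulus. By (2.2), the first has a subgradient of size $O_p(n^{-1/2})$ at $\beta_{\mathcal T}$. Hence $\hat\beta_{(EN)}=\beta_{\mathcal T}+O_p(n^{-1/2})$.

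The weights are then $O_p(1)$ on the support of $\beta_{\mathcal T}$. So the second objective also has such a subgradient, and $\hat\beta_{(AEN)}$ has the same rate.

If $\beta_{\mathcal T,j}=0$, then $\sqrt n\lambda_1^*\hat\omega_j\to\infty$ in probability, while the smooth part of the objective has gradient $O_p(n^{-1/2})$ at $\hat\beta_{(AEN)}$. The optimality conditions force $\hat\beta_{(AEN)j}=0$ with probability tending to one. $\square$

**Theorem 4.2.** *The limit $\beta_{\mathcal T}$ has the following properties.*

1. *If $\mathbb E[X\mid\eta]$ is affine in $\eta$, as for Gaussian $X$, then $\beta_{\mathcal T}=c_{\mathcal T}\beta_0$. The factor $c_{\mathcal T}\in(0,1)$ increases strictly under refinement.*
2. *If the $j$th covariate is independent of the others, then $\operatorname{sgn}\beta_{\mathcal T,j}=\operatorname{sgn}\beta_{0j}$.*
3. *Let $p\ge2$, and fix $\beta_0$, $h_0$, the law of $C$, the grid and the rule. Every $b\notin\mathbb R\beta_0$ equals $\beta_{\mathcal T}$ for some bounded covariate law satisfying (a).*

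*Consequently, under (d), selection is consistent for Gaussian covariates and for independent covariates. For general covariates and $p\ge2$, any prescribed nonempty set of variables other than the true one can be selected with probability tending to one.*

Part 1 uses the linearity condition of Li and Duan [10]; what is new is the range and monotonicity of the factor. The null case of part 2 parallels Lin and Wei [11].

*Proof:* 1. The assumption gives $\mathbb E[Xr(\eta)]=0$. Now apply (4.1) and Corollary 3.1.

2. Write $X^{(j)}$ for this covariate, and center it, which does not change the score. Suppose $\beta_{0j}>0$. By (3.2), $y_k-\theta s\pi_k$ is nonincreasing in $\eta$, and $\mathbb P(\delta=1\mid X)$ is strictly increasing in $\eta$. Conditioning on the other covariates shows that, whenever $\beta_j=0$,
$$\mathbb E[X^{(j)}(y_k-\theta s\pi_k)e^{\beta^TX}]\le0<\mathbb E[\delta X^{(j)}].\tag{4.2}$$
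Let $\bar\beta$ maximize $l$ on $\{\beta_j=0\}$. Then the $j$th coordinate of $u_{\mathcal T}(\bar\beta)$ is positive and the others vanish. By concavity,
$$0<l(\beta_{\mathcal T})-l(\bar\beta)\le u_{\mathcal T,j}(\bar\beta)\,\beta_{\mathcal T,j},$$
so $\beta_{\mathcal T,j}>0$. The case $\beta_{0j}<0$ is symmetric. If $\beta_{0j}=0$, both expectations in (4.2) vanish, so $\beta_{\mathcal T}=\bar\beta$.

3. Let $\eta$ be uniform on $[0,1]$. The formula for $r$ defines a real-analytic function on $\mathbb R$. As $\eta\to-\infty$, we have $\pi_k=O(e^\eta)$ and $y_k\to\mathbb P(C>t_{k-1})>0$. Since $c_{\mathcal T}<1$, the function $e^{-c_{\mathcal T}\eta}r(\eta)$ tends to a negative constant. Thus $r$ has isolated zeros, and $\mathbb Er(\eta)^2>0$.

Take $X=(\eta,\ r(\eta)+\xi_2,\ \xi_3,\dots,\xi_p)^T$, where the $\xi_j$ are independent random signs. The true coefficient is the first unit vector $e_1$. If the limit $b'$ for this design were parallel to $e_1$, then (4.1) would give $b'=c_{\mathcal T}e_1$. But the second coordinate of the score at that point is $\mathbb Er(\eta)^2>0$.

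So $e_1$ and $b'$ are linearly independent. Choose an invertible matrix $M$ with $M\beta_0=e_1$ and $Mb=b'$. The covariate $M^TX$ has true coefficient $\beta_0$ and limit $b$.

The last assertions follow from Lemma 4.1. $\square$

The simulation in [9] uses a singular Gaussian design and a fixed $\lambda_2$. In that setting, rounding moves the Elastic Net along a single regularization path.

**Theorem 4.3.** *Assume (b) and (c), and let $X\sim N(0,\Sigma)$, where $\Sigma$ may be singular and $\sigma^2=\beta_0^T\Sigma\beta_0>0$. Fix $\lambda_1\ge0$ and $\lambda_2>0$. With $\bar d=\mathbb P(\delta=1)$, define*
$$B(\lambda)=\arg\min\Big\{\tfrac{\bar d}2(\beta-\beta_0)^T\Sigma(\beta-\beta_0)+\lambda\sum_j|\beta_j|+\lambda_2\sum_j\beta_j^2\Big\}.$$
*Then $\hat\beta_{(EN)}\to\tau_{\mathcal T}B(\lambda_1/\tau_{\mathcal T})$ in probability, for numbers $\tau_{\mathcal T}>0$ that increase strictly under refinement.*

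*Proof:* Put $c(\beta)=\beta_0^T\Sigma\beta/\sigma^2$. The Gaussian vector $X-\Sigma\beta_0\eta/\sigma^2$ is independent of $\eta$. Hence (2.1) becomes
$$u_{\mathcal T}(\beta)=\bar d\,\Sigma\{g_{\mathcal T}(c(\beta))\beta_0-\beta\},\qquad g_{\mathcal T}(c)=c+\frac{u^\eta_{\mathcal T}(c)}{\bar d\sigma^2}.\tag{4.3}$$
For the covariate $\eta$, Chebyshev's inequality gives $m_c(y_k-\theta s\pi_k)\le m_c(1)=c\sigma^2$ and $\mathbb E[\delta\eta]>0$. So $g_{\mathcal T}>0$.

Minimizers of convex functions converge in probability when the functions converge pointwise in probability to a limit with a unique minimizer [2, Appendix II]. Thus $\hat\beta_{(EN)}$ tends to the minimizer $\bar\beta$ of $-l+P$, where $P$ is the penalty. Put $c=c(\bar\beta)$ and $\tau=\tau_{\mathcal T}=g_{\mathcal T}(c)$. By (4.3), $\bar\beta$ also satisfies the optimality conditions for minimizing
$$\tfrac{\bar d}2\beta^T\Sigma\beta-\bar d\sigma^2\tau\,c(\beta)+P(\beta).\tag{4.4}$$
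Rescaling gives $\bar\beta=\tau B(\lambda_1/\tau)$, and comparison with $\beta=0$ gives $c\ge0$.

Let primes refer to a strictly finer grid. By (4.3) and Theorem 3.1, $l'-l$ is a function of $c(\beta)$ that increases strictly on $[0,\infty)$. Adding the optimality inequalities for $-l+P$ and $-l'+P$ gives $c'\ge c$.

If $c'=c$, then $\tau'=g_{\mathcal T'}(c)>g_{\mathcal T}(c)=\tau$. If $c'>c$, adding the optimality inequalities for (4.4) gives $\tau'\ge\tau$. Equality is impossible, because (4.4) has a unique minimizer. $\square$

## 5. Examples

**Size of the effect.** Let $X$ be scalar and bounded, $h_0$ constant, the cells equal and $C=1$. Let $\rho=1-e^{-a}$ be the baseline probability of failing within a cell, so that $\pi_k/y_k=1-\exp(-ae^{\beta_0X})$. Expanding (3.6) at $\beta=\beta_0=0$ gives
$$u_{\mathcal T}(\beta)=\bar d\operatorname{Var}(X)\Big\{\big(1+\theta\Psi_E(\rho)\big)\frac{a(1-\rho)}{\rho}\beta_0-\beta\Big\}+O(\beta^2+\beta_0^2).$$
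By the implicit function theorem, as $\beta_0\to0$,
$$\frac{\beta^B_{\mathcal T}}{\beta_0}\to\frac a{e^a-1},\qquad\frac{\beta^E_{\mathcal T}}{\beta_0}\to\Big(\frac{a/2}{\sinh(a/2)}\Big)^2.$$

Table 1: Fraction of a weak effect that survives rounding

| $\rho$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Breslow | 0.948 | 0.863 | 0.693 | 0.462 |
| Efron | 0.999 | 0.993 | 0.961 | 0.854 |

**Selecting only the wrong variable.** Take $h_0=1$, $C=1$, $K$ equal cells and $\beta_0=(1,0)^T$. Let $X^{(1)}$ be uniform on $[0,1]$, and put
$$X^{(2)}=\log\{1-\exp(-e^{X^{(1)}}/K)\}.$$
Then $\pi_k=y_ke^{X^{(2)}}$, so the discrete model of [15] holds with the second covariate alone. By (2.1), $\beta^B_{\mathcal T}=(0,1)^T$. Under (d), with probability tending to one, the method drops the active variable and keeps the inactive one. The correlation of the two tends to one as $K\to\infty$.

**An independent covariate can be inflated.** Part 2 of Theorem 4.2 cannot be strengthened to attenuation. Let $X^{(1)},X^{(2)}$ be independent Bernoulli$(1/2)$ variables, with $\beta_0=(\log2,\log L)^T$. Take the grid $\{0,t_1,1\}$, with $H_0(t_1)=\log L/(2L)$ and $H_0(1)=L$. Let $C=1$ with probability $\kappa\epsilon$, and $C=H_0^{-1}(\epsilon)$ otherwise.

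As $\epsilon\to0$, the function $u_{\mathcal T}/\epsilon$ converges locally uniformly to $v_0+\kappa v_1$, where
$$v_0(\beta)=\mathbb E[e^\eta]\{m_{\beta_0}(1)-m_\beta(1)\},$$
$$v_1(\beta)=\mathbb E[XI(T\le1)]-\mathbb P(T\le t_1)\,m_\beta(1)-\mathbb P(t_1<T\le1)\int_0^1m_\beta\big((1-\theta s)S_{t_1}+\theta sS_1\big)ds.$$

As $L\to\infty$, both probabilities tend to $1/2$. The weight $e^\eta S_{t_1}$ equals $\sqrt L$ at $X=(0,1)$ and is at most 2 at the other points, while $e^\eta S_1\to0$. Hence the first coordinate of $v_1(\beta_0)$ tends to
$$\tfrac12-\tfrac12\cdot\tfrac23-0=\tfrac16.$$

Fix a large $L$. The function $v_0$ vanishes at $\beta_0$, and its Jacobian there is diagonal and negative definite. By the implicit function theorem, for small $\kappa>0$ the root of $v_0+\kappa v_1$ has first coordinate above $\log2$. By convergence of maximizers of concave functions, $\beta_{\mathcal T,1}>\log 2$ for small $\epsilon$. Thus both rules can overstate the effect of a randomized treatment once a second covariate is in the model.

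## 6. Conclusion

Rounding attenuates the limiting coefficient of a single covariate, and a coarser grid attenuates it more. Breslow's rule has this monotonicity exactly under the hazard rate order, and Efron's exactly under the likelihood ratio order. Within the class (3.6), no rule can reduce Efron's bias in one model without overshooting in another.

The Adaptive Elastic Net is therefore inconsistent on every fixed grid, whatever the tuning. It still selects the right variables for Gaussian covariates and for independent covariates, but not in general. These results concern large-sample limits, with time-independent covariates of fixed dimension and censoring independent of the covariates. We make no claim about finite-sample bias.
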